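# Highlights

Claude

*Autonomous unpublished manuscript*

- A randomized multilevel quasi-Newton/variable preconditioning method that needs no lower spectral bound
- Expected $O(N)$ work to reach the a priori accuracy of linear elements in 3D, given an optimal elastic preconditioner and a material resolved by a fixed mesh
- Work independent of the hardening and of the convex yield set, including perfect plasticity
- A weighted Korn inequality and displacement error bounds for the von Mises model, under regularity and transversality assumptions

# Randomized multilevel variable preconditioning for degenerate convex problems, with applications to perfect plasticity in 3D

## Abstract

The theory of quasi-Newton/variable preconditioning (QNVP) rests on two-sided spectral bounds. In elasto-plasticity the lower bound vanishes with the hardening. We show that this bound is not needed to reach the accuracy of the a priori finite element estimate.

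We consider a convex energy in 3D that is bounded below and has a Lipschitz stress-strain law. It is discretized by linear elements on nested meshes that grow eightfold in size and admit an optimal elastic preconditioner. A randomized multilevel QNVP iteration then attains, in expectation, the order of the a priori bound for the energy and the stress. With $N$ elements, the expected work is $O(N)$ if a fixed mesh resolves the material, and $O(N\log N)$ if only the finest mesh does. Perfect plasticity is covered for any convex yield set, even when no displacement exists in $H^1$.

For the homogeneous von Mises model we also bound the displacement error, after a modification of the law at large strains that preserves the solution. This part assumes a bounded strain, a Lipschitz stress, and a pure-shear set transversal to the slip planes. It rests on a weighted Korn inequality valid across that set.

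**Keywords:** quasi-Newton/variable preconditioning, perfect plasticity, randomized multilevel method, optimal complexity, Korn inequality

**MSC:** 35Q74, 65J15, 65N55, 65Y20, 74C05, 74S05

## 1. Introduction

We study the iterative solution of an equilibrium equation
$$F(u^*)=0, \tag{1.1}$$
where $F$ is the derivative of a convex energy. The guiding example is static elasto-plasticity.

The QNVP method of Karátson and Faragó [1] replaces the Jacobian of $F$ by a simpler, spectrally equivalent operator. Karátson, Sysala and Béreš [2] extended it to nonsmooth operators and applied it to the von Mises model. Their analysis uses the bounds
$$(1-\alpha)\|v\|_{el}^2\le\langle F^o(u)v,v\rangle\le\|v\|_{el}^2 \tag{1.2}$$
for the generalized derivative $F^o$, where $\alpha=1$ corresponds to perfect plasticity. They observe linear cost for mild nonlinearities and a cost of about $N^{1.2}$ for $\alpha=0.9$. They conclude that the method suits hardening materials better than perfectly plastic ones.

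The other work estimates known to us degenerate as well. With an optimal elastic preconditioner, a fixed error reduction costs $O(N/(1-\alpha))$ operations. Nesterov's acceleration [3], applied to plasticity in [4], lowers this to $O(N/\sqrt{1-\alpha})$. At $\alpha=1$ it guarantees an energy error $O(n^{-2})$ after $n$ steps, which gives $O(N^{4/3})$ operations for an $H^2$ solution in 3D. Linear-cost results such as [5] assume strong monotonicity. Multigrid solvers for plasticity [6,7] perform well in practice, but we know of no hardening-independent linear work bound for them.

Our first goal is to remove the lower bound in (1.2). Theorem 1 shows that, given optimal elastic preconditioners and a material resolved by a fixed mesh, the order of the a priori energy and stress error is reached in $O(N)$ operations. Both the error and the work are bounded in expectation. The method rests on two observations.

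- A component of the error that lives $m$ levels below the finest mesh only needs to have small *energy*. The sublinear rate valid for all smooth convex functions achieves this in about $4^m$ steps. In 3D almost $8^m$ steps are affordable, provided that each costs no more than a sweep over its own mesh.
- The nonsmooth residual can be estimated at that cost from one random material point per coarse element, using the stress from the previous mesh as a control variate. The variance is then bounded by energy errors, without any ellipticity.

The ingredients have precedents. Frequent coarse iterations occur in cascadic multigrid [8], and coarse defect correction in the full approximation scheme [9]. Random subspace correction is analyzed in [10]. The control variate and the use of energy errors to bound its variance come from the SVRG method [11]; see [12] for its block version and [13] for its use without strong convexity. Convex optimization with approximations whose bias and cost trade off is studied in [14]. Our contribution is a multilevel combination in which all these costs sum to $O(N)$.

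Our second goal concerns displacements. In perfect plasticity they may be discontinuous and non-unique [15], and error estimates such as [16] control the stress. It is classical that the 3D von Mises equations have characteristic surfaces only at states of pure shear [17]. Rigorous restrictions on slips are given in [18], and related estimates away from the wave cone in [19]. Typical stress fields, however, do pass through pure shear.

We prove a Korn inequality that remains valid there, for Lipschitz stresses whose pure-shear set is transversal to the slip planes (Theorems 2 and 3). For solutions with bounded strain it yields displacement error bounds, once the law is modified beyond that bound (Theorem 4).

Section 2 presents the method and its analysis, and Section 3 applies it to elasto-plasticity. Sections 4 and 5 treat the Korn inequality and the displacements.

## 2. The multilevel QNVP method: abstract background

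### 2.1. Setting and assumptions

Let $\Omega\subset\mathbf R^3$ be a bounded connected Lipschitz polyhedron, and let $\Gamma_D\subset\partial\Omega$ be nonempty and relatively open. Put
$$H=\{v\in H^1(\Omega)^3: v|_{\Gamma_D}=0\},\qquad \varepsilon(v)=\tfrac12(\nabla v+\nabla v^\top).$$
The symbol $\|\cdot\|$ denotes the $L^2(\Omega)$ norm. For a load $b\in H'$ and an energy density $W$ with derivative $T=\partial_eW$, let
$$J(v)=\int_\Omega W(x,\varepsilon(v))-b(v),\qquad \sigma(v)=T(\cdot,\varepsilon(v)),\qquad F=J'.$$

Let $\mathcal T_0,\mathcal T_1,\dots$ be nested conforming tetrahedral meshes that resolve $\Gamma_D$, and let $\mathcal T_\ell$ have $N_\ell$ elements. Let $V_\ell\subset H$ be the corresponding spaces of continuous piecewise linear fields, with $V_{-1}=\{0\}$.

**Assumptions 2.1**

- **(A1)** $W(x,\cdot)$ is convex and differentiable, and for all symmetric $e,z$,
$$W(x,e+z)\le W(x,e)+T(x,e):z+\tfrac12\mathbb T_{el}(x)z:z. \tag{2.1}$$
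The tensor $\mathbb T_{el}$ is symmetric, positive definite and constant on each element of $\mathcal T_0$. The density $W$ does not depend on $x$ within the elements of some mesh $\mathcal T_{L_0}$.
- **(A2)** $\inf_HJ>-\infty$.
- **(A3)** $c_18^\ell\le N_\ell\le c_28^\ell$ with constants $c_1,c_2>0$.
- **(A4)** Write $\|v\|_{el}^2=\int_\Omega\mathbb T_{el}\varepsilon(v):\varepsilon(v)$. There are a constant $\kappa\ge1$ and symmetric operators $B_\ell:V_\ell\to V_\ell'$ such that
$$\|v\|_{el}^2\le\|v\|_\ell^2:=\langle B_\ell v,v\rangle\le\kappa\|v\|_{el}^2\qquad(v\in V_\ell), \tag{2.2}$$
and $B_\ell^{-1}$ can be applied in $O(N_\ell)$ operations.

Assumption (A4) concerns linear elasticity only. On uniformly refined shape-regular meshes it holds, by Korn's inequality, for a scaled multigrid V-cycle [20] applied to each displacement component. Graded meshes are allowed whenever (A3) and (A4) hold.

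An arithmetic operation, an evaluation of $T$ and the drawing of a random number each count as one operation. The load vectors are regarded as given. We write
$$G(v)=J(v)-\inf_HJ,\qquad \|s\|_*^2=\int_\Omega\mathbb T_{el}^{-1}s:s,\qquad d_\ell(w)=\min_{v\in V_\ell}\|w-v\|_{el}.$$
A minimizer of $J$ need not exist, but the exact stress does.

**Lemma 1.** *Let (A1) and (A2) hold. There is a unique $\sigma^*\in L^2$ such that, for all $v\in H$,*
$$\int_\Omega\sigma^*:\varepsilon(v)=b(v),\qquad \|\sigma(v)-\sigma^*\|_*^2\le2G(v). \tag{2.3}$$
*Moreover,*
$$G(v)\le2G(w)+\|v-w\|_{el}^2\qquad(v,w\in H). \tag{2.4}$$

*Proof.* The functional $\mathcal W(e)=\int_\Omega W(x,e)$ is convex and continuous on $L^2$. By Fenchel–Rockafellar duality [21, Ch. III], some $\sigma^*$ satisfies the equation in (2.3) and $\inf J=-\mathcal W^*(\sigma^*)$. Hence $G(v)=\mathcal G(\varepsilon(v))$, where
$$\mathcal G(e)=\mathcal W(e)+\mathcal W^*(\sigma^*)-\int_\Omega\sigma^*:e\ \ge0.$$
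By (2.1), every symmetric $z\in L^2$ satisfies
$$0\le\mathcal G(\varepsilon(w)+z)\le G(w)+\int_\Omega(\sigma(w)-\sigma^*):z+\frac12\int_\Omega\mathbb T_{el}z:z .$$
Minimizing over $z$ gives the inequality in (2.3). Along a minimizing sequence, this inequality determines $\sigma^*$ uniquely. Taking $z=\varepsilon(v-w)$ and using Young's inequality gives (2.4). $\square$

By (2.4), the finite element space satisfies the Céa-type estimate
$$\inf_{V_L}G\le2G(w)+d_L(w)^2\qquad(w\in H). \tag{2.5}$$
This is the a priori accuracy that we aim for.

### 2.2. The algorithm

Let $\Pi_\ell$ denote averaging over the elements of $\mathcal T_\ell$. By (A1), it is an orthogonal projection with respect to $\|\cdot\|_*$.

**Algorithm.** Set $u_{-1}=0$. For $j=0,\dots,L$, carry out the following stage.

1. Put $\bar\sigma=\sigma(u_{j-1})$ and compute $\Pi_\ell\bar\sigma$ for $\ell\le j$. Set $n_j=1+7+\dots+7^j$ and $v^0=0$.
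2. For $n=0,\dots,n_j-1$, draw a level $\ell\in\{0,\dots,j\}$ with probability $7^{j-\ell}/n_j$. Draw a uniformly distributed point $x_K$ in each $K\in\mathcal T_\ell$. All draws use fresh randomness. Define
$$\hat\sigma|_K=(\Pi_\ell\bar\sigma)|_K+\big(\sigma(v^n)-\bar\sigma\big)(x_K), \tag{2.6}$$
$$\langle\hat F_n,z\rangle=\int_\Omega\hat\sigma:\varepsilon(z)-b(z)\qquad(z\in V_\ell),$$
and set
$$v^{n+1}=v^n-\eta\Big(\frac67\Big)^{j-\ell}B_\ell^{-1}\hat F_n,\qquad \eta=\frac1{112}. \tag{2.7}$$
3. Set $u_j=\dfrac1{n_j}\displaystyle\sum_{n=0}^{n_j-1}v^n$.

The iterate is stored as $v^n=v_0^n+\dots+v_j^n$, where $v_\ell^n\in V_\ell$ collects the corrections made on level $\ell$.

Step (2.7) is a QNVP step whose preconditioner varies through the level. It uses no derivative of $T$ and no information about the solution. Each stage restarts from zero, and only the stress is carried over from the previous stage.

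### 2.3. Convergence and complexity

Define
$$\Delta_L(w)=\sum_{\ell=-1}^L6^{\ell-L}d_\ell(w)^2 .$$

**Theorem 1.** *Let Assumptions 2.1 hold and $L\ge L_0$. Then, for every $w\in H$,*
$$\tfrac12\,\mathbf E\|\sigma(u_L)-\sigma^*\|_*^2\le\mathbf E\,G(u_L)\le3G(w)+2700\,\kappa\,\Delta_L(w). \tag{2.8}$$
*The expected number of operations is $O(N_L+L_0N_{L_0})$. The implied constant depends only on $c_1$, $c_2$ and the work constant in (A4).*

*Proof.* The first inequality is (2.3). Fix a stage $j$ and condition on $u_{j-1}$.

*Step 1: the sampled residual.* Condition also on $v=v^n$ and on the level $\ell$, and put $g=B_\ell^{-1}\hat F_n$. By (2.6), $\mathbf E\hat\sigma=\Pi_\ell\sigma(v)$. The strain of $z\in V_\ell$ is constant on the elements of $\mathcal T_\ell$, so
$$\mathbf E\langle B_\ell g,z\rangle=\langle F(v),z\rangle\qquad(z\in V_\ell). \tag{2.9}$$
By (2.3),
$$\|g\|_\ell^2=\int_\Omega(\hat\sigma-\Pi_\ell\sigma^*):\varepsilon(g).$$
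Together with (2.2), this gives $\|g\|_\ell\le\|\hat\sigma-\Pi_\ell\sigma^*\|_*$. Splitting into mean and variance on each element, we obtain
$$\begin{aligned}\mathbf E\|g\|_\ell^2&\le\|\Pi_\ell(\sigma(v)-\sigma^*)\|_*^2+\|(I-\Pi_\ell)(\sigma(v)-\bar\sigma)\|_*^2\\&\le2\|\sigma(v)-\sigma^*\|_*^2+2\|\bar\sigma-\sigma^*\|_*^2\\&\le4G(v)+4G(u_{j-1}).\end{aligned} \tag{2.10}$$

*Step 2: one iteration.* Let $R_\ell$ be the $\|\cdot\|_{el}$-orthogonal projection onto $V_\ell$, and let $w_\ell=(R_\ell-R_{\ell-1})w$. Then
$$\sum_{\ell=0}^jw_\ell=R_jw,\qquad \|w_\ell\|_\ell^2\le\kappa\,d_{\ell-1}(w)^2.$$
Introduce
$$\Phi_n=\sum_{\ell=0}^j6^{\ell-j}\|v_\ell^n-w_\ell\|_\ell^2,\qquad\text{so that}\qquad\Phi_0\le6\kappa\Delta_j(w).$$

For every level, the product of its probability, its weight in $\Phi_n$ and its step length equals $\eta/n_j$. The step lengths of all levels sum to at most $7\eta$. Expanding the square and using (2.9) and (2.10), the conditional expectation of $\Phi_{n+1}$ is therefore at most
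$$\Phi_n-\frac{2\eta}{n_j}\langle F(v^n),v^n-R_jw\rangle+\frac{28\eta^2}{n_j}\big(G(v^n)+G(u_{j-1})\big).$$
Convexity gives $\langle F(v^n),v^n-R_jw\rangle\ge G(v^n)-G(R_jw)$. Since $14\eta=1/8$ and $1/(2\eta)=56$, it follows that
$$56\,\mathbf E(\Phi_{n+1}-\Phi_n)\le\frac1{n_j}\Big(G(R_jw)+\frac18G(u_{j-1})-\frac78\mathbf E\,G(v^n)\Big). \tag{2.11}$$

*Step 3: all stages.* Sum (2.11) over $n$ and use the convexity of $G$. This gives
$$\mathbf E\,G(u_j)\le\tfrac17G(u_{j-1})+\tfrac87G(R_jw)+64\Phi_0 .$$
By (2.4), $G(R_jw)\le2G(w)+\Delta_j(w)$. Removing the conditioning yields
$$\mathbf E\,G(u_j)\le\tfrac17\mathbf E\,G(u_{j-1})+\tfrac{16}7G(w)+\tfrac{2700}7\kappa\Delta_j(w). \tag{2.12}$$

The bound $\mathbf E\,G(u_j)\le3G(w)+2700\kappa\Delta_j(w)$ holds for $j=-1$ by (2.4). It passes from $j-1$ to $j$ by (2.12), because $\Delta_{j-1}\le6\Delta_j$ and $\frac37+\frac{16}7<3$. This proves (2.8).

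*Step 4: the work.* First let $j\ge L_0$, and consider an iteration on level $\ell$. The strain of $v_0^n+\dots+v_\ell^n$ on all elements of $\mathcal T_\ell$ is accumulated from parents to children in $O(N_\ell)$ operations.

Of the point $x_K$, only the chain of finer elements containing it is needed. We generate this chain by repeatedly choosing a child with probability proportional to its volume. Each choice costs $O(1)$ with alias tables [22], which are built once in $O(N_L)$ operations. The strains of $v_{\ell+1}^n,\dots,v_j^n$ are added along the chain. Hence the iteration costs $O((j-\ell+1)N_\ell)$.

The average $u_j$ is accumulated level by level, by giving the $n$th correction the weight $(n_j-1-n)/n_j$. Part 1 of the stage and the final summation cost $O(N_j)$.

Level $\ell$ is drawn $7^{j-\ell}$ times on average. Thus the expected cost of the stage is at most
$$CN_j\sum_{m\ge0}(m+1)\Big(\frac78\Big)^m=O(N_j).$$

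For $j<L_0$, the chains are continued to $\mathcal T_{L_0}$, and $\bar\sigma$ is computed on that mesh. Such a stage costs $O(N_{L_0}+(L_0-j+1)N_j)=O(N_{L_0})$. Summation over $j$ completes the proof. $\square$

**Corollary 1.** *Let Assumptions 2.1 hold.*

1. *If $\bigcup_\ell V_\ell$ is dense in $H$, then $\mathbf E\|\sigma(u_L)-\sigma^*\|_*^2\to0$.*
2. *If $d_\ell(w)\le A2^{-s\ell}$ for $\ell\ge-1$, with $0<s\le1$, then*
$$\mathbf E\,G(u_L)\le3G(w)+8100\,\kappa A^24^{-sL}.$$

*Proof.* In the first case $\Delta_L(w)\to0$ for every $w$, and $G(w)$ can be made arbitrarily small. In the second case $\Delta_L(w)\le A^24^{-sL}\sum_{m\ge0}(4/6)^m$. $\square$

**Remark 1.** On uniformly refined meshes of size $h\sim2^{-L}$, a minimizer $u^*\in H^{1+s}$ gives the root mean square stress error $O(h^s)$. This is the order furnished by (2.5). It cannot be improved in general, since in linear elasticity $2G\ge d_L(u^*)^2$ on $V_L$. Theorem 1 matches the a priori estimate; it does not assert that the discrete system is solved to an arbitrary tolerance.

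## 3. The elasto-plastic problem

### 3.1. Constitutive operators

Let $\mathbb T_{el}$ be Hooke's tensor, let $\mathcal C\ni0$ be a closed convex set of admissible stresses, and let $\alpha\in[0,1]$. Define
$$W(e)=\alpha W_{\mathcal C}(e)+\frac{1-\alpha}2\,\mathbb T_{el}e:e,\qquad W_{\mathcal C}(e)=\max_{s\in\mathcal C}\Big(s:e-\frac12\mathbb T_{el}^{-1}s:s\Big). \tag{3.1}$$
For $\mathcal C=\{|\operatorname{dev}s|\le Y\}$ this is the von Mises law of [2], with the endpoint $\alpha=1$ included. The Tresca criterion and the associated Drucker–Prager and Mohr–Coulomb criteria are further examples.

The function $W_{\mathcal C}$ is the conjugate of a function that is $1$-strongly convex with respect to $\mathbb T_{el}^{-1}$. Hence (2.1) holds.

Assumption (A2) holds for $\alpha<1$ by Korn's inequality. For $\alpha=1$ it holds whenever some $L^2$ stress field with values in $\mathcal C$ balances the load.

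The material parameters may vary between the elements of $\mathcal T_{L_0}$. In that case one takes for $\mathbb T_{el}$ in (A1) an upper bound of the elastic tensors. Thus Theorem 1 applies, and its constants do not depend on $\alpha$ or $\mathcal C$.

### 3.2. A rate under assumptions on the data only

The free choice of $w$ in (2.8) yields a rate even when no displacement exists in $H$.

**Corollary 2.** *Let $\Omega$ be convex, $\Gamma_D=\partial\Omega$, and let the material (3.1) be homogeneous. Let $b(v)=\int_\Omega f\cdot v$ with $f$ Lipschitz. Assume the safe load condition: some $s_0\in L^2$ balances $b$, and $s_0(x)+z\in\mathcal C$ for all symmetric $z$ with $|z|\le r$, where $r>0$. Let the meshes be uniformly refined and shape-regular, and let (A4) hold. Then, with $h=2^{-L}$,*
$$\mathbf E\,G(u_L)\le Ch^{1/3}$$
*at expected cost $O(N_L)$, uniformly for $\alpha\in[0,1]$.*

*Proof.* We have $W\ge W_{\mathcal C}$. Choosing $s=s_0+re/|e|$ in (3.1) gives
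$$J(v)\ge r\|\varepsilon(v)\|_{L^1}-C.$$
For $0<t\le\frac12$, choose $v\in H$ with $G(v)\le t$ and $J(v)\le J(0)=0$. Then $\|\varepsilon(v)\|_{L^1}\le C$. Also $\|v\|_{L^1}\le C$, because $\|v_i\|_{L^1}\le C\|\partial_iv_i\|_{L^1}$.

Assume that $\Omega$ contains the ball of radius $r_0$ about the origin. Extend $v$ by zero, and let $w$ be the mollification of $(1-t)v(\cdot/(1-t))$ with radius $r_0t$. The convexity of $\Omega$ gives $w\in H$.

Since $W\ge0$ and $W(0)=0$, Jensen's inequality yields $\int W(\varepsilon(w))\le\int W(\varepsilon(v))$. Transferring the mollification and the dilation to $f$ gives $|b(w)-b(v)|\le Ct$. Thus $G(w)\le Ct$.

The second derivatives of $w$ are combinations of first derivatives of $\varepsilon(w)$. Young's convolution inequality therefore gives $\|w\|_{H^2}\le Ct^{-5/2}$, so $d_\ell(w)\le C2^{-\ell}t^{-5/2}$. By Corollary 1,
$$\mathbf E\,G(u_L)\le C(t+h^2t^{-5}).$$
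Take $t=h^{1/3}/2$. $\square$

## 4. A weighted Korn inequality

### 4.1. The pure-shear set and null fields

Let $\tau$ be a field of symmetric trace-free matrices on $\overline\Omega$ with $|\tau|\le1$. In perfect plasticity it will be the normalized stress deviator. Put
$$q(z)=|z|^2-(\tau:z)^2,\qquad Q(v)=\int_\Omega q(\varepsilon(v)), \tag{4.1}$$
$$\rho=1-|\tau|+|\det\tau|,\qquad \Sigma=\{x\in\overline\Omega:\rho(x)=0\}. \tag{4.2}$$

Where $|\tau|=1$, the form $q$ does not see the strain in the direction of $\tau$. On $\Sigma$ we have $\tau=(a\otimes a'+a'\otimes a)/\sqrt2$ with orthonormal vectors $a,a'$. The planes $a^\perp$ and $a'^\perp$ are called the *slip planes*.

**Assumptions 4.1**

- **(B1)** $\tau$ is Lipschitz continuous.
- **(B2)** $\Sigma$ is a countable union of compact sets $\Sigma_i$. Each $\Sigma_i$ lies in an embedded $C^1$ surface $S_i\subset\mathbf R^3$ whose tangent plane is not a slip plane at any point of $\Sigma_i$.
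- **(B3)** At every point of $\Sigma\cap(\partial\Omega\setminus\Gamma_D)$, each slip plane contains an inward direction, that is, a direction in which $\Omega$ is locally a Lipschitz epigraph.

A single point is always an admissible $\Sigma_i$. Hence (B2) allows $\Sigma$ to be a surface that is tangent to a slip plane at finitely many points.

Under (B1), extend $\tau$ to a symmetric Lipschitz field on $\mathbf R^3$. We write $\tau(X,Y)=\tau X\cdot Y$ and $Xf=X\cdot\nabla f$. A *null field* is a Lipschitz vector field with $\tau(X,X)=0$. A vector $\xi$ is a *regular null vector* at $x_0$ if $\tau(x_0)(\xi,\xi)=0$ and $\tau(x_0)\xi\ne0$.

**Lemma 2.** *Let (B1) hold, $x_0\in\overline\Omega$ and $|\tau(x_0)|=1$.*

1. *Every regular null vector extends to a null field near $x_0$.*
2. *Near $x_0$ there is a Lipschitz frame $X_1,X_2,X_3$ with*
$$\big(\tau(X_i,X_k)\big)_{i,k}=\begin{pmatrix}0&1&0\\1&0&0\\0&0&\varphi\end{pmatrix},\qquad|\det\tau|\le C|\varphi|.$$
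3. *Let $\nu\ne0$. If $x_0\notin\Sigma$, or if $\nu^\perp$ is not a slip plane, then there are three linearly independent regular null vectors $\xi$ with $\xi\cdot\nu>0$.*

*Proof.* (1) Seek $X=\xi+s\,\tau(x_0)\xi$. The derivative of $\tau(X,X)$ with respect to $s$, at $s=0$ and $\tau=\tau(x_0)$, equals $2|\tau(x_0)\xi|^2\neq0$. The implicit function theorem gives $s$ as a smooth function of the matrix $\tau$.

(2) The matrix $\tau(x_0)$ is indefinite, so it has null vectors $\xi_1,\xi_2$ with $\tau(\xi_1,\xi_2)=1$. Extend them by (1), rescale $X_2$ so that $\tau(X_1,X_2)=1$, and put $X_3=\tau X_1\times\tau X_2\ne0$. The stated matrix results, and its first two rows show that the three vectors are independent. Taking determinants gives $-\varphi=\det\tau\,\det(X_1,X_2,X_3)^2$.

(3) The regular null vectors form either a nondegenerate cone without its vertex, or the two slip planes without their common line. The plane $\nu^\perp$ removes at most two lines from this set. The remainder is symmetric about the origin and spans $\mathbf R^3$. $\square$

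Near such a point $x_0$, write $\varepsilon(v)=\lambda\tau+g$ with $g:\tau=0$. Then $|g|^2\le q(\varepsilon(v))$. For Lipschitz fields $X,Y$, the product rule gives
$$X(v\cdot Y)+Y(v\cdot X)=2\lambda\,\tau(X,Y)+O(|g|+|v|). \tag{4.3}$$
For a null field $X=Y$, the multiplier $\lambda$ drops out, as in Geiringer's relations of planar slip-line theory. Consequently,
$$\big|\operatorname{div}\big((v\cdot X)^2X\big)\big|\le C(|g|+|v|)\,|v|. \tag{4.4}$$

### 4.2. The inequality with a lower-order term

We use the inequality of Nečas [23]: on a bounded Lipschitz domain, for integers $m\ge0$,
$$\|f\|_{H^{-m}}\le C\big(\|f\|_{H^{-m-1}}+\|\nabla f\|_{H^{-m-1}}\big).$$
Applied to $\nabla y$, $\nabla^2y$ and $\nabla^3y$, it yields
$$\|\nabla y\|\le C\big(\|y\|+\|\nabla^4y\|_{H^{-3}}\big)\qquad(y\in H^1(\Omega)). \tag{4.5}$$

**Theorem 2.** *If (B1) holds, then*
$$\|\rho\nabla v\|^2\le C\big(Q(v)+\|v\|^2\big)\qquad(v\in H^1(\Omega)^3). \tag{4.6}$$

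*Proof.* Put $\mathcal E=Q(v)^{1/2}+\|v\|$. It suffices to prove $\|\rho\,\varepsilon(v)\|\le C\mathcal E$, since Korn's second inequality for $\rho v$ then gives (4.6).

Multiplying $v$ by a smooth cutoff increases $\mathcal E$ by at most a constant factor. By a partition of unity, we may assume that $v$ vanishes outside a ball of small radius $r$ about some $x_0\in\overline\Omega$. The bound $q(z)\ge(1-|\tau|^2)|z|^2$ settles the case $|\tau(x_0)|<1$. It also controls the part $1-|\tau|$ of the weight in general.

So let $|\tau(x_0)|=1$, take the frame of Lemma 2, and put $y_i=v\cdot X_i$. By (4.3), up to terms of $L^2$ norm at most $C\mathcal E$,
$$\begin{gathered}X_1y_1\equiv X_2y_2\equiv0,\qquad X_1y_3\equiv-X_3y_1,\qquad X_2y_3\equiv-X_3y_2,\\ X_1y_2+X_2y_1\equiv2\lambda,\qquad X_3y_3\equiv\varphi\lambda.\end{gathered} \tag{4.7}$$

For Lipschitz fields $X,Y$ and $\psi\in C_c^\infty(\Omega)$, integration by parts and antisymmetry give
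$$\int_\Omega(Xf\,Y\psi-Yf\,X\psi)=-\sum_{i,k}\int_\Omega f\,\partial_i(X^iY^k-Y^iX^k)\,\partial_k\psi . \tag{4.8}$$
The right-hand side is at most $C\|f\|\|\nabla\psi\|$ in modulus.

Let $\simeq$ denote equality up to $C\mathcal E\|\nabla\psi\|$. From (4.7) and (4.8), for $i=1,2$,
$$\int X_iy_3\,X_i\psi\simeq-\int X_3y_i\,X_i\psi\simeq-\int X_iy_i\,X_3\psi\simeq0.$$
Using (4.8) with $X=\varphi X_i$ and $Y=X_3$, we also obtain
$$\begin{aligned}2\int X_3y_3\,X_3\psi&\simeq\int\varphi(X_1y_2+X_2y_1)X_3\psi\\&\simeq\int\varphi(X_3y_2\,X_1\psi+X_3y_1\,X_2\psi)\\&\simeq-\int\varphi(X_2y_3\,X_1\psi+X_1y_3\,X_2\psi).\end{aligned}$$

Now freeze the coefficients: let $D_i=X_i(x_0)\cdot\nabla$ and $\varphi_0=\varphi(x_0)$. The last three relations show that
$$D_1^2y_3,\qquad D_2^2y_3,\qquad(D_3^2+\varphi_0D_1D_2)y_3$$
have $H^{-1}(\Omega)$ norms at most $C(\mathcal E+r\|\nabla y_3\|)$, with $C$ independent of small $r$.

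The ideal generated by these three commuting operators contains $D_1D_3^2$ and $D_2D_3^2$, and hence $D_3^4$. It therefore contains every monomial of degree four. So (4.5) gives
$$\|\nabla y_3\|\le C(\mathcal E+r\|\nabla y_3\|).$$
For small $r$ we conclude that $\|\nabla y_3\|\le C\mathcal E$. The last relation in (4.7) then yields $\|\varphi\lambda\|\le C\mathcal E$. Thus $\|\det\tau\;\varepsilon(v)\|\le C\mathcal E$, as required. $\square$

### 4.3. Removal of the lower-order term

The weight in (4.6) gives no compactness near $\Sigma$, and $\Sigma$ may disconnect the body. Null fields overcome both obstacles.

**Theorem 3.** *If Assumptions 4.1 hold, then*
$$\|v\|^2+\|\rho\nabla v\|^2\le C\,Q(v)\qquad(v\in H), \tag{4.9}$$
*where $C$ depends only on $\Omega$, $\Gamma_D$ and $\tau$.*

*Proof.* By Theorem 2, it suffices to exclude a sequence $v_m\in H$ with $\|v_m\|=1$ and $Q(v_m)\to0$. Given such a sequence, we may assume that $|v_m|^2dx$ converges weakly to a measure $\mu$ on $\overline\Omega$.

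*Step 1: no concentration on $\Sigma$.* Let $x_0\in\Sigma_i\cap(\Omega\cup\Gamma_D)$. Locally write $S_i=\{\psi=0\}$, with $\psi\in C^1$ and $\nabla\psi\ne0$. By Lemma 2, near $x_0$ there are three independent null fields $X$ with $X\psi\ge c>0$.

Let $\zeta\ge0$ be a cutoff with small support that equals one near $x_0$. Let $\psi_t$ be the truncation of $\psi$ to $[-t,t]$. By (4.4),
$$\begin{aligned}c\int_{\Omega\cap\{|\psi|<t\}}\zeta(v_m\cdot X)^2&\le\int_\Omega\zeta(v_m\cdot X)^2X\psi_t\\&=-\int_\Omega\psi_t\operatorname{div}\big(\zeta(v_m\cdot X)^2X\big)\le Ct .\end{aligned} \tag{4.10}$$
There is no boundary term, because $\zeta v_m=0$ on $\partial\Omega$. Summing over the three fields and letting $m\to\infty$ and then $t\to0$, we find that $S_i$ has $\mu$-measure zero near $x_0$.

Next let $x_0\in\Sigma\cap(\partial\Omega\setminus\Gamma_D)$. Inward directions form an open set, so (B3) provides three independent inward regular null vectors. Extend each to a null field $X$, and let $\psi$ be the Lipschitz height above $\partial\Omega$ in the direction $X(x_0)$. Again $X\psi\ge c$ near $x_0$. Estimate (4.10) still holds, now because $\psi_t=0$ on the boundary. Hence $\partial\Omega$ has $\mu$-measure zero near $x_0$.

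By countable additivity, $\mu(\Sigma)=0$. Therefore
$$\limsup_{m\to\infty}\int_{\{\rho\le t\}}|v_m|^2\le\mu(\{\rho\le t\})\to0\qquad(t\to0).$$
Also $\rho v_m$ is bounded in $H^1$ by Theorem 2. Thus a subsequence converges in $L^2$ to some $v$ with $\|v\|=1$.

*Step 2: local unique continuation.* Enlarge $\Omega$ to $\widetilde\Omega$ by adding a small ball centered on $\Gamma_D$, and extend $v_m$ and $v$ by zero. Then $v_m\in H^1(\widetilde\Omega)^3$.

Let $x_0\in\widetilde\Omega\cap\overline\Omega$, and let $\psi\in C^1$ satisfy $\psi(x_0)=0$ and $\nabla\psi(x_0)\ne0$. Suppose that, near $x_0$, $v=0$ on $\{\psi<0\}$. Suppose also that $x_0\notin\Sigma$ or that $\nabla\psi(x_0)^\perp$ is not a slip plane. We claim that $v=0$ near $x_0$.

If $|\tau(x_0)|<1$, then $\varepsilon(v)=0$ near $x_0$. So $v$ is locally a rigid motion that vanishes on an open set, and the claim follows.

Otherwise, take three independent null fields with $X\psi\ge2c>0$ near $x_0$, and put
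$$\chi=(t-\psi-|x-x_0|^2)_+ .$$
On the support of $v$ near $x_0$ we have $\psi\ge0$. There $\chi\le t$, and $\chi$ vanishes for $|x-x_0|\ge\sqrt t$. For small $t$ we also have $X\chi\le-c$ on the part of that support where $\chi>0$.

Test (4.4) with $\chi$, cut off outside a fixed small ball, and let $m\to\infty$. With integrals over that ball,
$$c\int_{\{\chi>0\}}(v\cdot X)^2\le-\int(v\cdot X)^2X\chi\le Ct\int_{\{\chi>0\}}|v|^2 .$$
Summing over the three fields and choosing $t$ small gives $v=0$ near $x_0$.

*Step 3: global vanishing.* Let $Z$ be the support of $v$ in $\widetilde\Omega$. It is neither empty nor all of $\widetilde\Omega$, so its relative boundary $\partial Z$ is nonempty.

The points at which a ball touches $Z$ from outside are dense in $\partial Z$. By Step 2 they belong to $\Sigma$, and hence $\partial Z\subset\Sigma$.

By Baire's theorem, there are a point $x_0\in\partial Z$, a neighborhood $U$ of it and an index $i$ with $\partial Z\cap U\subset\Sigma_i$. Shrink $U$ so that $S_i$ divides it into two connected parts. Each part is either contained in $Z$ or disjoint from it. They cannot both be contained in $Z$, since $x_0\in\partial Z$. Thus $v$ vanishes on one side of $S_i$. By (B2) and Step 2 it vanishes near $x_0$, a contradiction. $\square$

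**Remark 2.** Some transversality assumption is necessary. Let $\Omega=(-1,1)^3$ be clamped at $x_3=-1$. Let $\tau$ be Lipschitz with $|\tau|=1$, and let $\tau=(e_1\otimes e_3+e_3\otimes e_1)/\sqrt2$ on $\{x_3=0\}$. For $v=\min\{1,(x_3)_+/t\}\,e_1$ we have $Q(v)\le Ct$, while $\|v\|$ stays away from zero as $t\to0$.

## 5. Convergence of the displacements

Consider the homogeneous von Mises material with bulk modulus $k$, scaled so that $2\mu_0=Y=1$ in the notation of [2]. With $P(A)=A/\max\{1,|A|\}$, its law is
$$T(e)=3k\operatorname{vol}e+(1-\alpha)\operatorname{dev}e+\alpha P(\operatorname{dev}e).$$
For $M\ge1$, introduce the modified density
$$W^M(e)=W(e)+\tfrac\alpha2(|\operatorname{dev}e|-M)_+^2 . \tag{5.1}$$

The radial and tangential second derivatives of its deviatoric part lie in $[0,1]$. Hence $W^M$ satisfies (A1) with the same Hooke tensor. A solution with $|\operatorname{dev}\varepsilon(u^*)|\le M$ also solves the modified problem, with the same stress. Let $G^M$ denote the energy error of the modified problem.

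**Theorem 4.** *Let $\alpha\in[0,1]$, and let $u^*\in H$ solve (1.1) with $|\operatorname{dev}\varepsilon(u^*)|\le M$. Suppose that $\tau=P(\operatorname{dev}\varepsilon(u^*))$ satisfies Assumptions 4.1. Then $u^*$ is the only solution in $H$, and*
$$\|v-u^*\|^2+\|\rho\nabla(v-u^*)\|^2\le CM\,G^M(v)\qquad(v\in H). \tag{5.2}$$
*If (A3) and (A4) hold, the algorithm applied to $W^M$ has expected cost $O(N_L)$ and satisfies*
$$\mathbf E\big(\|u_L-u^*\|^2+\|\rho\nabla(u_L-u^*)\|^2\big)\le CM\kappa\,\Delta_L(u^*). \tag{5.3}$$
*The constants $C$ depend only on $\Omega$, $\Gamma_D$, $k$ and $\tau$.*

*Proof.* Let $z=\varepsilon(v-u^*)$, $A=\operatorname{dev}\varepsilon(v)$ and $A^*=\operatorname{dev}\varepsilon(u^*)$. Write $A=s+p$ with $s=P(A)$, and $A^*=\tau+p^*$. Then $\tau:p^*=|p^*|$ and $q(p^*)=0$.

The deviatoric part of $W_{\mathcal C}$ equals $\frac12|s|^2+|p|$. Since $F(u^*)=0$, we obtain
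$$G^M(v)=\int_\Omega\Big(\frac{3k}2|\operatorname{vol}z|^2+\frac{1-\alpha}2|A-A^*|^2+\alpha\mathcal B\Big),$$
where
$$\mathcal B=\tfrac12|s-\tau|^2+(|p|-\tau:p)+\tfrac12(|A|-M)_+^2 .$$
By (2.1) for $W^M$ with $\alpha=1$, we have $\mathcal B\le\frac12|A-A^*|^2$. So, for every $\alpha$, the integrand is at least $\frac{3k}2|\operatorname{vol}z|^2+\mathcal B$.

The form $q$ is positive semidefinite and vanishes at $p^*$. Therefore
$$q(A-A^*)\le2q(s-\tau)+2q(p)\le2|s-\tau|^2+4|p|\,(|p|-\tau:p). \tag{5.4}$$
If $|A|\le2M$, this is at most $8M\mathcal B$. If $|A|>2M$, then
$$q(A-A^*)\le(|A|+M)^2\le9(|A|-M)^2\le18\mathcal B.$$
Since $q(z)=|\operatorname{vol}z|^2+q(A-A^*)$, it follows that $Q(v-u^*)\le CM\,G^M(v)$. Theorem 3 now gives (5.2), and Theorem 1 with $w=u^*$ gives (5.3).

Finally, let $v$ be another solution of the unmodified problem, so that $G(v)=0$. The same computation without the last term of $\mathcal B$ gives $\operatorname{vol}z=0$, $s=\tau$ and $|p|=\tau:p$. By (5.4), $Q(v-u^*)=0$, and hence $v=u^*$. $\square$

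If in addition $u^*\in H^2$ and the meshes are uniformly refined, the root mean square error is $O(h)$. This holds for the displacement in $L^2(\Omega)$, and for its gradient at any fixed distance from $\Sigma$.

The assumptions of Theorem 4 hold for a dense family of smooth fields with an interior plastic zone. Each such field solves (1.1) for the load that its own stress balances.

**Proposition 1.** *Let $u\in H\cap C^\infty(\overline\Omega)^3$ satisfy $|\operatorname{dev}\varepsilon(u)|<1$ on $\partial\Omega$. Then arbitrarily small smooth perturbations of $u$, supported in $\Omega$, make $P(\operatorname{dev}\varepsilon(u))$ satisfy Assumptions 4.1.*

*Proof.* Take $\zeta\in C_c^\infty(\Omega)$ equal to one on an open neighborhood $U$ of $\{|\operatorname{dev}\varepsilon(u)|\ge1\}$. Let $e=\operatorname{dev}\varepsilon(u+\zeta\pi)$, where $\pi$ is a small quadratic polynomial field. The set $\{|e|\ge1\}$ remains in $U$, so (B1) and (B3) hold.

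For fixed $x\in U$, the affine map $\pi\mapsto(e(x),\nabla e(x))$ is onto. At a nonzero singular trace-free matrix, the determinant has nonzero differential within the trace-free matrices. Hence, for $e\ne0$:

- the conditions $\det e=0$ and $\nabla\det e=0$ have codimension four;
- the conditions that $\det e=0$ and that $\nabla\det e$ be a nonzero normal to a slip plane have codimension three.

By the parametric transversality theorem, for almost every $\pi$ the first conditions hold nowhere in $U$, and the second hold only at isolated points. Thus the compact set $\Sigma$ lies in a smooth surface and contains only finitely many points of tangency with a slip plane. This gives (B2). $\square$

## 6. Conclusion

For convex 3D problems with a Lipschitz stress-strain law and an optimal elastic preconditioner, loss of ellipticity does not raise the order of work needed to reach the a priori accuracy of linear elements. In particular, the expected cost of the multilevel QNVP method does not depend on the hardening.

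The results have the following limits.

1. The error and work bounds hold in expectation. The constants have not been optimized, and no numerical comparison with the solvers of [2] has been made.
2. Outside Corollary 2, explicit rates depend on how well the solution can be approximated. This may itself deteriorate as the hardening vanishes.
3. The displacement estimate assumes a bounded strain deviator and Assumptions 4.1. We do not derive these properties from the smoothness of the loads.
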